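# Hide&Leak: The Minimax Rate of Label Leakage Through Noise Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-wise feature selection often trains a *selector*, which keeps some features, jointly with a *predictor*, which sees the input after the other features have been replaced. The two can collude, so that features unrelated to the label come to carry it. Random replacement values have been proposed as a cure. We determine how far any replacement rule can suppress this channel.

Take $d$ noise features with a continuous joint density and arbitrary dependence, and a selector that knows the label. Among all rules that change at least a proportion $r$ of the unselected values, the smallest worst-case leakage tends to
$$\Lambda_r=\log\frac{e}{e-r}$$
nats per selected feature as $d\to\infty$. For $r=1$ this is about $0.66$ bits. It is attained by resampling given a latent variable that makes the features independent. Resampling given the selected features, which has been claimed to be leak-free, can leak order $\log d$ per feature.

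For independent, resampled noise features, $\Lambda_r$ is also a sharp threshold for the sparsity penalty. Above it, near-optimal selectors choose a bounded expected number of noise features on every classification task. Below it, there are many-class tasks on which they choose almost nothing else. All results concern binary masks and the population loss, with unrestricted selectors and predictors.

## 1 Introduction and Context

Instance-wise feature selection explains a prediction by naming a few features of the input. L2X (Chen et al., 2018) and INVASE (Yoon et al., 2019) learn such explanations by training a selector together with a predictor. The predictor needs an input of fixed size, so something must stand in for the unselected features. Covert et al. (2021) catalogue many choices, including constants, marginal draws and conditional draws.

The choice matters because the selector sees the whole input. It can work out the label and signal it through its choice of features. We ask which replacement rule leaves the least room for such signals, and how much room remains.

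**Related Work.** Jethani et al. (2021) showed that jointly trained pairs can encode the label in the mask, and proposed training the predictor separately. Puli et al. (2024) define and detect this encoding. Oosterhuis et al. (2024) characterize leak-free selectors and build sequential ones.

Other work changes the replacement values instead. Rong et al. (2022) ask for an imputation that reveals the mask as little as possible, and give a practical approximation for images. Hide&Seek (Ellinson et al., 2026), our starting point, keeps joint training and draws replacements from the feature distribution. To our knowledge, earlier work neither finds the leakage per selected feature under resampling nor proves any replacement rule optimal.

For a fixed memoryless rule and independent features, our question is a case of coding with a state known to the sender (Gel'fand & Pinsker, 1980), measured per unit cost (Verdú, 1990). We use coding ideas from that literature. The closed form, and its validity over all rules and dependent features, are our additions.

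**Information Leakage.** Ellinson et al. (2026) argue that leakage is impossible when masks are binary and replacements are drawn conditionally on the selected features. Their reason is that the modified input $Z$ then has the same law as the input $X$. That calculation treats the selected set as fixed, although it depends on $X$. Moreover, equality of the two laws does not suffice.

For example, let the features be independent fair bits, and let $Y=X_2\oplus X_3$. Keep $X_1$ exactly when $X_1=Y$, and resample everything else. Then $Z$ has exactly the law of $X$. Yet $Z_1=Y$ with probability $3/4$, and no relevant feature is ever selected. Table 1 shows how large this effect can be.

*Table 1. Worst-case leakage through $d$ continuous noise features, in nats per selected feature. Here $\Lambda_1\approx0.459$.*

| Replacement rule | Independent features | Gaussian, pairwise correlation $\varrho\in(0,1)$ |
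|---|---|---|
| Fixed value | $\infty$ | $\infty$ |
| Conditional resampling | $\Lambda_1-o(1)$ | $\ge(\varrho(1-\varrho)-o(1))\log d$ |
| Latent resampling (Section 3) | $\Lambda_1-o(1)$ | $\Lambda_1-o(1)$ |
| Any rule changing all unselected values | $\ge\Lambda_1-o(1)$ | $\ge\Lambda_1-o(1)$ |

**Contributions.**

(1) For noise features with a continuous density, we find the minimax leakage over all replacement rules, at every sparsity penalty and every replacement proportion (Theorem 4.1).

(2) We show that a class of knockoffs attains it, while conditional resampling can be worse by a factor of order $\log d$ (Proposition 4.3).

(3) We show that independent, resampled noise features act as a side channel with a known price, up to an error of order $\sqrt{1+H(Y)}$. We also obtain a sharp threshold for false discoveries (Theorem 4.4).

(4) For independent features, we bound leakage when the selected features may be relevant (Proposition 4.5). If the label depends on few features and class probabilities stay away from zero, a small replacement proportion makes near-optimal pairs recover the locally influential features (Theorem 4.6).

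Section 2 defines leakage, Section 3 describes the optimal rule, and Section 4 states the results. The appendices contain the proofs.

## 2 Problem Formulation

Let $X\in\mathbb R^d$ have law $\mu$, let $D=\{1,\dots,d\}$, and let the label $Y$ take finitely many values. Logarithms are natural.

**Selection Mechanism.** A selector is any measurable, possibly randomized, choice of a set $S\subseteq D$. It sees only $X$ unless we say that it also sees $Y$.

**Replacement Strategy.** A replacement rule is a Markov kernel $K$ that draws $Z\in\mathbb R^d$ given $(X,S)$, subject to $Z_S=X_S$. It may depend on $\mu$, use the unselected values, and couple the coordinates in any way. It is fixed before the selector is chosen.

For $0<r\le1$, let $\mathcal K_r$ be the class of rules such that, for every fixed $S$ and $X\sim\mu$,
$$\mathbb E\,\#\{j\notin S: Z_j\ne X_j\}\ \ge\ r\,(d-|S|).$$
When $\mu$ has a density, constants, marginal draws and conditional draws all lie in $\mathcal K_1$. Some such condition is necessary, since the rule $Z=X$ leaks nothing and hides nothing.

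### 2.1 Optimization

Joint training chooses a selector and a predictor $q(y\mid z)$ to minimize
$$\mathcal L=\mathbb E[-\log q(Y\mid Z)]+\lambda\,\mathbb E|S|. \tag{1}$$
Our price $\lambda$ corresponds to $\lambda/d$ in the Hide&Seek implementation. We write $\mathcal L^*$ for the infimum of (1), and call a pair *near-optimal* if $\mathcal L\le\mathcal L^*+1$. Optimizing over $q$ turns (1) into $H(Y)-I(Y;Z)+\lambda\mathbb E|S|$.

To isolate leakage, let $X$ be a block of *noise features*, meaning that it is independent of $Y$. Let the selector see $(X,Y)$, as it does when the label is determined by features outside the block. All of $I(Y;Z)$ is then leakage. Define the *profit* and the *leakage rate* of a rule by
$$\Pi(K,\lambda)=\sup\big\{I(Y;Z)-\lambda\,\mathbb E|S|\big\},\qquad \mathcal R(K)=\sup\frac{I(Y;Z)}{\mathbb E|S|}.$$
The suprema run over all such labels and selectors, with $0/0=0$. The profit is the largest reduction in (1) that can be extracted from noise. It vanishes exactly when $\lambda\ge\mathcal R(K)$.

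## 3 Proposed Rule

A *latent representation* of $\mu$ is a random variable $W$ such that, given $W=w$, the features have a product law $\mu_w=\prod_j\mu_{w,j}$ with atomless factors. *Latent resampling with proportion $r$* has two steps:

1. Draw $W$ from its conditional law given $X$.
2. Independently for each $j\notin S$, with probability $r$, replace $X_j$ by a fresh draw from $\mu_{W,j}$.

This rule lies in $\mathcal K_r$. Its replacement values are knockoffs generated by conditional independence (Dreassi et al., 2024). Three cases are useful.

- **Independent features.** Take $W$ constant. We then call the rule simply *resampling*. For $r=1$ it is the Hide&Seek rule with binary masks.
- **Gaussian features.** For covariance $\Sigma\succ0$, choose a diagonal $\Gamma$ with $0\prec\Gamma\preceq\Sigma$, and write $X$ as $W$ plus independent $\mathcal N(0,\Gamma)$ noise. The replacements are Gaussian Model-X knockoffs (Candès et al., 2018).
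- **Any almost everywhere continuous density $f$.** Let $f_m(x)$ be the infimum of $f$ over the dyadic cube of side $2^{-m}$ containing $x$. Then $f_m\uparrow f$ almost everywhere. The sum $f_0+\sum_m(f_{m+1}-f_m)$ expresses $\mu$ as a countable mixture of uniform laws on cubes. Take $W$ to be the cube.

For dependent features, the rule does not hide $W$ from the predictor. Our bound controls the information that *selection* adds. A user who wants to hide as much as possible should choose a coarse $W$.

## 4 Results

### 4.1 Minimax Leakage

For $\lambda\ge0$, define
$$G_r(\lambda)=\log\ \sup_\xi\ \frac{\mathbb E\max\{e^{(1-r)\xi},\,e^{\xi-\lambda}\}}{\mathbb E\,e^{\xi}}, \tag{2}$$
where $\xi$ ranges over bounded real random variables with mean zero. Lemma A.1 shows that $G_r(\lambda)=0$ exactly when $\lambda\ge\Lambda_r$. For full replacement and $\lambda<\Lambda_1$, it gives
$$G_1(\lambda)=u-1-\log u,\qquad\text{where } u>1 \text{ solves } \frac{e^u-1}{u}=e^{1-\lambda}. \tag{3}$$

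**Theorem 4.1.** *Let $0<r\le1$ and $\lambda\ge0$.*

*(a) For every law $\mu$ on $\mathbb R^d$ and every $K\in\mathcal K_r$,*
$$\Pi(K,\lambda)\ge d\,G_r(\lambda)-\log(d+1)-1,\qquad \mathcal R(K)\ge\Lambda_r-5\sqrt{\frac{1+\log(d+1)}{d}}.$$
*Binary labels with a rare class suffice for the second bound.*

*(b) Suppose $\mu$ has a latent representation, and use latent resampling with proportion $r$. For every label $Y$, independent of $X$ or not, and every selector that sees $(X,Y)$,*
$$I(Y;Z)\le I(Y;X)+\lambda\,\mathbb E|S|+d\,G_r(\lambda).$$
*In particular, this rule has $\Pi\le d\,G_r(\lambda)$ and $\mathcal R\le\Lambda_r$ in every dimension.*

**Corollary 4.2.** *Uniformly over laws $\mu$ with an almost everywhere continuous density,*
$$\inf_{K\in\mathcal K_r}\Pi(K,\lambda)=d\,G_r(\lambda)-O(\log d),\qquad \inf_{K\in\mathcal K_r}\mathcal R(K)=\log\frac e{e-r}-O\Big(\sqrt{\tfrac{\log d}{d}}\Big).$$

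*Proof.* Combine Theorem 4.1 with the third case of Section 3. ∎

**Remark.** The leading terms do not depend on $\mu$, and no generative imputer in $\mathcal K_r$ can improve them. Part (a) also applies to continuous masks with an $\ell_1$ penalty, since these include binary masks. We do not claim part (b) for continuous masks.

### 4.2 Correlated Data

Ellinson et al. (2026) treat conditional resampling as the ideal and knockoffs as an approximation to it. On their correlated Gaussian features, the leakage rate ranks the knockoffs of Section 3 ahead of that ideal.

**Proposition 4.3.** *Let $X$ be centered Gaussian with unit variances and pairwise correlation $\varrho\in(0,1)$. The rule that draws the unselected features from their conditional law given the selected ones has*
$$\mathcal R\ge(\varrho(1-\varrho)-o(1))\log d.$$
*Replacement by a fixed value has $\mathcal R=\infty$ whenever the marginals are atomless.*

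### 4.3 False Discoveries

We now return to the full objective (1), where the selector sees only the features. Write $X=(X_R,X_N)$. The law of $(X_R,Y)$ is arbitrary. The noise features $X_N$ are atomless, mutually independent, and independent of $(X_R,Y)$. They are resampled with proportion $r$. The block $R$ is handled separately, by any rule that uses only $(X_R,S\cap R)$.

For comparison, delete the noise features and let the selector openly send a finitely valued message $M$. For $\lambda>0$, charge $\theta=\min\{1,\lambda/\Lambda_r\}$ per nat, and put
$$\mathcal B=\inf\big\{H(Y\mid Z_R,M)+\lambda\,\mathbb E|S|+\theta H(M)\big\}.$$
The infimum is over randomized maps from $X_R$ to $(S,M)$ with $S\subseteq R$.

**Theorem 4.4.** *In this setting:*

*(a) For all sufficiently large $|N|$,*
$$|\mathcal L^*-\mathcal B|\le c\sqrt{1+H(Y)},$$
*where $c$ depends only on $\lambda$ and $r$.*

*(b) If $\lambda>\Lambda_r$, then for every $|N|$ and every near-optimal pair, $k_N=\mathbb E|S\cap N|$ satisfies*
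$$(\lambda-\Lambda_r)\,k_N\le\log(1+k_N)+4 .$$
*Thus $k_N$ is bounded independently of the task and the dimension.*

*(c) If $0<\lambda<\Lambda_r$, there is a sequence of tasks with $h=H(Y)\to\infty$ on which every near-optimal pair satisfies*
$$\mathbb E[-\log q(Y\mid Z)]=o(h),\qquad \mathbb E|S\cap R|=o(h),\qquad \mathbb E|S\cap N|=(1+o(1))\frac h{\Lambda_r}.$$
*In these tasks $Y$ is a function of $X_R$, and all features are independent, uniform, and resampled with proportion $r$.*

In (c), the predictor recovers almost all of the label's information while almost all selected features are noise. Because of its additive errors, the theorem is informative mainly when $H(Y)$ is large.

### 4.4 Important Features

Leakage can also pass through relevant features. The next bound compares a trained predictor with the honest posteriors $p(y\mid x_U)=\mathbb P(Y=y\mid X_U=x_U)$, each defined for a fixed set $U$.

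**Proposition 4.5.** *Let the features be independent and resampled with $r=1$. For every label, selector and predictor,*
$$\mathbb E[-\log q(Y\mid Z)]\ \ge\ \mathbb E\Big[-\log\Big(2^{-|S|}\sum_{U\subseteq S}p(Y\mid X_U)\Big)\Big]-\mathbb E|S|\log2 .$$

So joint training gains at most one bit per selected feature over the honest posterior averaged over subsets of the explanation.

Theorem 4.1 suggests lowering $r$ to reduce leakage. Doing so still leaves the selector a meaningful task. Write $\eta(x)=p(\cdot\mid x)$, and let $x^{(j)}$ be $x$ with feature $j$ resampled. Define the *local influence* of feature $j$, and the set of influential features, by
$$\iota_j(x)=\mathbb E\,\mathrm{KL}\big(\eta(x)\,\|\,\eta(x^{(j)})\big),\qquad S_\tau(x)=\{j:\iota_j(x)>\tau\}.$$

**Theorem 4.6.** *Let the features be independent. Suppose $\eta$ depends on only $s\ge1$ of them and all class probabilities are at least $\gamma>0$. Resample with proportion $r\le1/s$, and set $\lambda=r\tau$ with $0<\tau\le1$. If $\mathcal L\le\mathcal L^*+r\varepsilon$ with $0\le\varepsilon\le\tau$, then*
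$$\mathbb E\sum_{j\in S\,\triangle\,S_\tau(X)}|\iota_j(X)-\tau|\ \le\ \varepsilon+\frac{8s^{3/2}\sqrt r}{\gamma}.$$

The bound does not involve $d$. It covers binary labels and the switch features of Ellinson et al. (2026). Each selected noise feature contributes $\tau$ to the left side. The cost of small $r$ is that the predictor sees most of the input, so the explanation describes leave-one-out importance and need not be sufficient by itself.

## 5 Conclusion

In high dimension, changing a proportion $r$ of the unselected values opens a channel of at least $\log\frac e{e-r}$ nats per selected noise feature, up to a vanishing error. Latent resampling opens no more than that. For independent continuous features, the rule chosen by Ellinson et al. (2026) is therefore asymptotically optimal with binary masks, although it is not leak-free.

These results describe the objective. They do not say whether gradient training of a small network finds the leaking solutions, so they do not conflict with the reported experiments.

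## A On Feature Replacement and Minimax Leakage

Throughout the appendices, $\Lambda=\Lambda_r$. Note that $\Lambda\le r$ and $\Lambda<1/2$. We use the Donsker–Varadhan formula
$$\mathrm{KL}(\nu\|\mu)=\sup_{g\text{ bounded}}\{\mathbb E_\nu g-\log\mathbb E_\mu e^g\}. \tag{4}$$

### A.1 One Feature

**Lemma A.1.**

*(i) $G_r(\lambda)=0$ for $\lambda\ge\Lambda$. For fixed $r$, $G_r(\Lambda-\delta)=O(\delta^2)$ as $\delta\downarrow0$.*

*(ii) $G_r(\Lambda-\delta)\ge\delta^2/25$ for $0<\delta\le\Lambda$.*

*(iii) If $1<A<e^{G_r(\lambda)}$, there are $p\in(0,1)$ and $a>b$ with*
$$pe^a+(1-p)e^b=1,\qquad pe^{a-\lambda}+(1-p)e^{b+rp(a-b)}>A. \tag{5}$$

*(iv) Formula (3) holds.*

*Proof.* (i) The function $G_r$ is nonincreasing, and taking $\xi=0$ shows that it is nonnegative. Put
$$\phi(t)=e^t-rt-e^{(1-r)t}=\int_{(1-r)t}^t(e^v-1)\,dv\ \ge 0 .$$
For $t<0$, keeping only the interval $[t,(1-r/2)t]$ gives
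$$\phi(t)\ge\tfrac r2|t|(1-e^{t/2})\ge\tfrac r6\min\{t^2,|t|\}.$$

Let $\lambda=\Lambda-\delta$ and $\kappa=(e-r)(e^\delta-1)$, so that $e^{-\lambda}=1-(r-\kappa)/e$. Suppose $0\le\kappa\le r/6$. Then $\phi(t)+\kappa t$ can be negative only for $-6\kappa/r<t<0$, and there it is at least $-6\kappa^2/r$. Together with $e^{t-1}\ge t$, this yields
$$\max\{e^{(1-r)t},e^{t-\lambda}\}\le e^t-(r-\kappa)t+6\kappa^2/r .$$
Since $\mathbb E\xi=0$ and $\mathbb Ee^\xi\ge1$, the ratio in (2) is at most $1+6\kappa^2/r$. Both claims follow.

(ii) Let $p=\delta/4$ and $v=p/(1-p)\le2p$. Let $\xi=1$ with probability $p$, and $\xi=-v$ otherwise. The numerator in (2) exceeds the denominator by at least
$$p(e^{1-\lambda}-e)+(1-p)e^{-v}(e^{rv}-1)\ \ge\ p(e^{1-\lambda}-e+r)-2p^2\ \ge\ p\delta-2p^2=\delta^2/8.$$
The denominator is at most $e$, and $\log(1+\delta^2/(8e))\ge\delta^2/25$ for $\delta\le1/2$.

(iii) The condition that the ratio in (2) exceeds $A$ is linear in the law of $\xi$. Every mean-zero law is a mixture of mean-zero laws on at most two points. Hence the condition holds for some $\xi$ with values $\xi_+>0>\xi_-$, taken with probabilities $p$ and $1-p$.

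At $\xi_-$ the maximum in (2) is its first term. At $\xi_+$ it must be the second, because $\phi\ge0$ implies $\mathbb Ee^{(1-r)\xi}\le\mathbb Ee^\xi$. Set $a=\xi_+-\log\mathbb Ee^\xi$ and $b=\xi_--\log\mathbb Ee^\xi$. As $p(a-b)=-\xi_-$, we obtain (5).

(iv) With $u$ as in (3), the inequalities $e^{t+u-1}\ge t+u$ and $e^{t-1}\ge t$ give
$$\max\{1,e^{t-\lambda}\}\le\frac{e^{u-1}}u\,e^t-\frac tu .$$
So the ratio in (2) is at most $e^{u-1}/u$. Equality holds at $t=1-u$ and at $t=1$, so the mean-zero law on these two points attains the bound. ∎

### A.2 The Upper Bound

Let $\mu$ be a product measure. Let $E_j$ average over coordinate $j$, and put
$$T_j=(1-r)\,\mathrm{Id}+rE_j,\qquad T^S=\prod_{j\notin S}T_j.$$
Under resampling, $\mathbb E[g(Z)\mid X,S]=T^Sg(X)$. The following maximal inequality controls all selectors at once. Its exponential form lets us treat one coordinate at a time, as in Maurey (1991).

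**Lemma A.2.** *Let $g$ be bounded and measurable, let $\lambda_j\ge0$, and write $\lambda(S)=\sum_{j\in S}\lambda_j$. Then*
$$\mathbb E_\mu\max_{S\subseteq D}\exp\big(T^Sg-\lambda(S)\big)\ \le\ \exp\Big(\sum_jG_r(\lambda_j)\Big)\,\mathbb E_\mu e^g .$$

*Proof.* Define $Q_jg=\max\{T_jg,\ g-\lambda_j\}$. Fix all coordinates except $j$, and apply (2) to $\xi=g-E_jg$. This gives
$$E_je^{Q_jg}\le e^{G_r(\lambda_j)}E_je^g.$$
Integrating and iterating bounds $\mathbb E_\mu\exp(Q_1\cdots Q_dg)$ by the right side of the claim. Each $Q_j$ is order preserving and dominates both maps in its definition. Hence $Q_1\cdots Q_dg\ge T^Sg-\lambda(S)$ for every $S$. ∎

*Proof of Theorem 4.1(b).* First let $X$ have any law $\nu$, and resample from the product measure $\mu$. For any selector and bounded $g$, formula (4) and Lemma A.2 give
$$\mathbb Eg(Z)-\lambda\mathbb E|S|\le\mathbb E_\nu\max_S(T^Sg-\lambda|S|)\le\mathrm{KL}(\nu\|\mu)+dG_r(\lambda)+\log\mathbb E_\mu e^g .$$
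Using (4) again,
$$\mathrm{KL}(P_Z\|\mu)\le\mathrm{KL}(\nu\|\mu)+\lambda\,\mathbb E|S|+dG_r(\lambda). \tag{6}$$

For latent resampling, apply (6) conditionally on $(Y,W)$, with product measure $\mu_W=P_{X\mid W}$. Averaging gives
$$I(Y;Z\mid W)\le\mathbb E\,\mathrm{KL}(P_{Z\mid Y,W}\|\mu_W)\le I(Y;X\mid W)+\lambda\,\mathbb E|S|+dG_r(\lambda).$$
Add $I(Y;W)$ to both sides. The left side becomes $I(Y;Z,W)\ge I(Y;Z)$. On the right, $I(Y;X,W)=I(Y;X)$, because $W$ is drawn from $X$ alone. Taking $\lambda=\Lambda$ gives the bound on $\mathcal R$. ∎

### A.3 The Lower Bound

We build a random code that works against every rule. It attaches random marks to small intervals of feature values. A rule that moves a value to another interval draws a fresh mark, however it chooses the new value. The search for a page that fits the input follows Gel'fand & Pinsker (1980). Keyed marks on samples are familiar from steganography (Hopper et al., 2002).

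Fix $k\in\{0,\dots,d\}$, $p\in(0,1)$ and $a>b$ with $pe^a+(1-p)e^b=1$. Partition $\mathbb R$ into a grid of equal intervals. A *key* marks each triple (page $i\ge1$, coordinate $j$, interval) independently with probability $p$. Let $n_i(z)$ count the coordinates $j$ for which the interval containing $z_j$ is marked on page $i$.

The selector finds the first page $J$ with $n_J(X)=k$ and selects the $k$ marked coordinates. Put
$$\beta_k=\binom dkp^k(1-p)^{d-k},\qquad w_i=\beta_k(1-\beta_k)^{i-1},\qquad F(z)=\sum_{i\ge1}w_i\,e^{bd+(a-b)n_i(z)}.$$
For every fixed $z$, the *score* $F(z)$ has mean $1$ over the key and lies in $[e^{bd},e^{ad}]$.

Over the random key, $(J,S)$ is independent of $X$. The set $S$ is uniform among sets of size $k$, and $\mathbb P(J=i)=w_i$. In particular, the law of $(X,S,Z)$ does not depend on the grid. Let $V$ count the coordinates for which $Z_j$ and $X_j$ lie in different intervals. Since $K\in\mathcal K_r$, we have $\mathbb EV\ge r(d-k)-o(1)$ as the grid is refined.

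The selector reads only marks on the intervals containing the $X_j$, and the rule sees only $(X,S)$. So, given $(X,J,S,Z)$, all other marks are still independent with probability $p$. Therefore $n_J(Z)=k+B$, where $B$ is conditionally $\mathrm{Binomial}(V,p)$. Keeping only term $J$ of the score gives
$$\log F(Z)\ge\log\beta_k-\zeta+bd+(a-b)(k+B), \tag{7}$$
where $\zeta=(J-1)\log\frac1{1-\beta_k}\ge0$ and $\mathbb E\zeta=\frac{1-\beta_k}{\beta_k}\log\frac1{1-\beta_k}\le1$.

*Proof of Theorem 4.1(a).* The first bound is trivial if $G_r(\lambda)=0$. Otherwise take $1<A<e^{G_r(\lambda)}$, and choose $p,a,b$ as in (5). Put $b'=b+rp(a-b)$. By the binomial theorem,
$$\sum_{k=0}^d\beta_k\,e^{k(a-\lambda)+(d-k)b'}>A^d .$$
Choose $k$ to give the largest summand. For a fine enough grid, (7) implies
$$\mathbb E\log F(Z)-\lambda k>d\log A-\log(d+1)-1. \tag{8}$$

Let $Y$ be uniform on $C$ classes. Give each class $y$ an independent key, with score $F_y$, and let the selector use the key of $Y$. Use the contrastive predictor $q(y\mid z)=F_y(z)/\sum_{y'}F_{y'}(z)$ (van den Oord et al., 2018). Given $Y$, the other keys are independent of $Z$. Jensen's inequality therefore gives
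$$\log C+\mathbb E\log q(Y\mid Z)\ge\mathbb E\log F_Y(Z)-\log(1+e^{ad}/C).$$
For fixed keys, the left side is at most $I(Y;Z)$, and some fixed choice of keys does at least as well as the average. Let $C\to\infty$ and then $A\uparrow e^{G_r(\lambda)}$. This proves the bound on $\Pi$.

For the rate, put $\delta_0=5\sqrt{(1+\log(d+1))/d}$. We may assume $\delta_0<\Lambda$. Take $\lambda=\Lambda-\delta$ with $\delta_0<\delta\le\Lambda$. By Lemma A.1(ii), we can make the right side of (8) positive.

Let $Y$ be binary with $\mathbb P(Y=1)=\epsilon$. Use one key when $Y=1$, and select nothing when $Y=0$. Set $q(1\mid z)=\epsilon F(z)/(1-\epsilon+\epsilon F(z))$. Averaging over the key, we have $\mathbb EF(Z)\le1+\epsilon e^{ad}$. Writing $P_Y$ for the law of $Y$,
$$\mathbb E\log\frac{q(Y\mid Z)}{P_Y(Y)}=\mathbb E[Y\log F(Z)]-\mathbb E\log\big(1+\epsilon(F(Z)-1)\big)\ge\epsilon\,\mathbb E[\log F(Z)\mid Y=1]-\epsilon^2e^{ad}.$$
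For small $\epsilon$, this exceeds $\epsilon\lambda k=\lambda\mathbb E|S|$. So some fixed key has $I(Y;Z)>\lambda\mathbb E|S|$. Let $\delta\downarrow\delta_0$. ∎

### A.4 Conditional and Fixed-Value Replacement

*Proof of Proposition 4.3.* Let $Y$ be binary with $\mathbb P(Y=1)=\epsilon$. Select the largest coordinate when $Y=1$, and nothing otherwise. Write $P_y$ for the law of $Z$ given $Y=y$. Then
$$\frac{I(Y;Z)}{\mathbb E|S|}\ge\mathrm{KL}\big(P_1\,\|\,(1-\epsilon)P_0+\epsilon P_1\big).$$
Letting $\epsilon\to0$, lower semicontinuity gives $\mathcal R\ge\mathrm{KL}(P_1\|P_0)$. For a fixed replacement value, the two laws are mutually singular, so $\mathcal R=\infty$.

For conditional resampling, let $\bar Z$ be the average of the coordinates of $Z$, and put $v=\varrho+(1-\varrho)/d$. Under $P_0$, $\bar Z\sim\mathcal N(0,v)$. Under $P_1$, its mean is $vm$, where
$$m=\mathbb E\max_jX_j=(1+o(1))\sqrt{2(1-\varrho)\log d}.$$
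Apply (4) to truncations of $g=m\bar Z$. This gives $\mathrm{KL}(P_1\|P_0)\ge vm^2/2$, as claimed. ∎

## B On False Discoveries

### B.1 Sending a Message Through Noise

**Lemma B.1.** *Let $M$ be finitely valued, known to the selector, and independent of $n$ independent atomless features, which are resampled with proportion $r$. Put $\bar k=1+H(M)/\Lambda$. For all large $n$, some selector satisfies*
$$\mathbb E|S|\le\bar k,\qquad H(M\mid Z)\le1+4\sqrt{\bar k}.$$

*Proof.* For each possible value $m$, let $\ell_m=-\log\mathbb P(M=m)$. Give $m$ an independent key as in Section A.3, with
$$k=k_m=\lfloor\ell_m/\Lambda\rfloor+1,\qquad t=\frac k{e-r},\qquad p=\frac tn,\qquad a-b=1 .$$
Then $bn=-n\log(1+p(e-1))\ge-t(e-1)$. As $n\to\infty$, $\beta_k\to e^{-t}t^k/k!$. Stirling's inequality gives
$$\log\beta_k\ge-t-k\log(e-r)+k-1-\tfrac12\log k-o(1).$$

Given $M=m$ and $S$, the count $B$ is a sum of independent indicators, with variance at most $t\le k$. Its mean tends to $rt$ as $n$ grows and the grid is refined. Hence $\mathbb E(rt-B)_+\le\sqrt k+o(1)$. The main terms of (7) add up to
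$$-t-k\log(e-r)+k-t(e-1)+k+rt=k\Lambda\ge\ell_m .$$
For large $n$ and a fine grid, it follows that
$$\mathbb E\big[(\ell_m-\log F_m(Z))_+\mid M=m\big]\le2+\tfrac12\log k+\sqrt k+o(1)\le4\sqrt k .$$

Predict $m$ with probability proportional to $e^{-\ell_m}F_m(Z)$. By Jensen's inequality over the unused keys, the expected log loss is at most
$$\mathbb E\log\big(1+e^{\ell_M}/F_M(Z)\big)\le\log2+4\,\mathbb E\sqrt{k_M}.$$
Fix keys that do at least this well, and note that $\mathbb E|S|=\mathbb Ek_M\le\bar k$. ∎

### B.2 Replacing Noise by a Message

We use the strong functional representation lemma (Li & El Gamal, 2018, Theorem 1 and equation (1)). Let $(A,A')$ take values in Polish spaces, with mutual information $I<\infty$ in bits. Then one can realize $A'$ as a function of $(A,\Omega)$, with $\Omega$ independent of $A$, such that $H(A'\mid\Omega)\le I+\log_2(I+1)+4$ bits.

*Proof of Theorem 4.4(a) and (b).* Allowing countably valued messages of finite entropy does not change $\mathcal B$. Indeed, merging a far tail of $M$ into one symbol gives a message $M'$ with $H(M')\le H(M)$ and $H(M\mid M')$ arbitrarily small.

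Take any pair, with loss $\mathcal L$ and $k_N=\mathbb E|S\cap N|$. Given $X_R$, the noise block still has its product law. So (6), at price $\Lambda$, gives $I(X_R;Z_N)\le\Lambda k_N$.

The representation lemma now provides $\Omega$ independent of $(X_R,Y)$, and a function $M$ of $(X_R,\Omega)$, such that $(X_R,M)$ has the law of $(X_R,Z_N)$. Since $\Lambda<\log2$, its bound in nats implies
$$H(M\mid\Omega)\le\Lambda k_N+\log(1+k_N)+3.$$

Draw $S'$ from the conditional law of $S\cap R$ given $(X_R,Z_N)$, evaluated at $(X_R,M)$. Let $Z'_R$ be the resulting output on $R$. In both models, the label is generated from $X_R$ alone, and the output on $R$ is generated from $X_R$ and the selected part of $R$. Hence $(Y,Z'_R,M,S')$ has the law of $(Y,Z_R,Z_N,S\cap R)$.

Almost every value of $\Omega$ gives a scheme admissible for $\mathcal B$. Averaging over $\Omega$,
$$\mathcal B\le H(Y\mid Z)+\lambda\mathbb E|S\cap R|+\theta H(M\mid\Omega)\le\mathcal L-(\lambda-\theta\Lambda)k_N+\log(1+k_N)+3. \tag{9}$$

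If $\theta=1$, then $\mathcal L^*\le\mathcal B$, because $H(Y\mid Z_R)\le H(Y\mid Z_R,M)+H(M)$. With (9), this proves (b).

Selecting nothing shows that $\mathcal L^*\le H(Y)$ and $\mathcal B\le H(Y)$. A near-optimal pair therefore has $k_N\le(H(Y)+1)/\lambda$. Since $\lambda\ge\theta\Lambda$, inequality (9) gives the lower bound on $\mathcal L^*$ in (a).

For the upper bound, we may assume $\theta<1$. Take a scheme within $1$ of $\mathcal B$, so that $H(M)\le(H(Y)+1)/\theta$. Send $M$ through the noise features by Lemma B.1. The extra penalty is at most $\theta H(M)+\lambda$, and
$$H(Y\mid Z)\le H(Y\mid Z_R,M)+H(M\mid Z_N).$$
The last term is $O(\sqrt{1+H(Y)})$, which proves (a). ∎

### B.3 Below the Threshold

*Proof of Theorem 4.4(c).* Let all features be uniform on $[0,1)$. For an integer $C\to\infty$, put $h=\log C$, $s=\lceil2h/\Lambda\rceil$ and $R=\{1,\dots,s\}$. Define
$$Y=\big\lfloor C\cdot\big((X_1+\dots+X_s)\bmod1\big)\big\rfloor .$$
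Then $Y$ is uniform, and it is independent of $X_{D\setminus\{j\}}$ for each $j\in R$. Take $|N|$ large enough for Lemma B.1 with $M=Y$.

Write $\ell=\mathbb E[-\log q(Y\mid Z)]$, $k=\mathbb E|S|$ and $k_R=\mathbb E|S\cap R|$. By Lemma B.1, every near-optimal pair has
$$\ell+\lambda k\le\theta h+o(h). \tag{10}$$

We claim that for every pair and every $0\le\delta\le\Lambda/2$,
$$h-\ell\le\Lambda k-\delta k_R+sG_r(\Lambda-\delta)+\log(4s)+1. \tag{11}$$
To prove this, assign prices $\lambda_j=\Lambda-\delta$ on $R$ and $\lambda_j=\Lambda$ on $N$. Define
$$g_y=\log\big(1+Cq(y\mid\cdot)\big),\qquad \Phi=\max_{j\in R}\ \max_{S'\subseteq D}\big(T^{S'}E_jg_Y(X)-\lambda(S')\big)\ge0 .$$
For fixed $y$ and $j$, the inner maximum does not depend on $X_j$. We can therefore use the independence of $Y$ and $X_{D\setminus\{j\}}$, followed by Lemma A.2 and Jensen's inequality:
$$\mathbb Ee^\Phi\le\sum_{j\in R}\frac1C\sum_ye^{sG_r(\Lambda-\delta)}\,\mathbb E_\mu e^{g_y}=2s\,e^{sG_r(\Lambda-\delta)} .$$

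Let $j^*$ be the first coordinate of $R$ that is resampled, with $j^*=s+1$ if there is none. Put $S^+=S\cup\{j\in R:j<j^*\}$. Then $\mathbb E|S^+\setminus S|\le1/r$, so $\mathbb E\lambda(S^+)\le\Lambda k-\delta k_R+1$.

Consider the conditional mean of $g_Y(Z)-\lambda(S^+)$ given $(X,S,j^*)$.

- If $j^*\le s$, it equals $T^{S^+}E_{j^*}g_Y(X)-\lambda(S^+)$, which is at most $\Phi$.
- If $j^*=s+1$, it is at most $\log(1+C)-s\Lambda/2\le\log2$.

Thus $\mathbb Eg_Y(Z)\le\mathbb E\lambda(S^+)+\log\mathbb Ee^\Phi+\log2$. Since $\mathbb Eg_Y(Z)\ge h-\ell$, this proves (11).

With $\delta=0$, inequality (11) gives $\ell+\Lambda k\ge h-o(h)$. Multiply by $\theta=\lambda/\Lambda<1$ and compare with (10). We obtain $\ell=o(h)$ and $\Lambda k=h+o(h)$.

For fixed small $\delta>0$, inequality (11) and Lemma A.1(i) now give $\delta k_R\le O(\delta^2)h+o(h)$. Letting $h\to\infty$ and then $\delta\downarrow0$ shows that $k_R=o(h)$. ∎

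## C On Important Features

### C.1 One Bit per Selected Feature

This overlap calculation is similar to the planted second moment argument of Mossel et al. (2022).

*Proof of Proposition 4.5.* Let $\pi_A(x)=\mathbb P(S=A\mid X=x)$ and $\eta_y(x)=p(y\mid x)$. Let $P_A$ average over the coordinates outside $A$. These operators are self-adjoint in $L^2(\mu)$, and $P_AP_{A'}=P_{A\cap A'}$. So $(Y,Z)$ has density
$$L_y=\sum_{A\subseteq D}P_A(\pi_A\eta_y)$$
with respect to counting measure times $\mu$. It follows that $\mathbb E[q(Y\mid Z)/L_Y(Z)]\le1$. Applying Jensen's inequality twice,
$$\mathbb E\log q(Y\mid Z)\le\mathbb E\log L_Y(Z)\le\mathbb E\log P_SL_Y(X).$$
Finally, group the sets $A$ by their intersection with $S$:
$$P_SL_y=\sum_{U\subseteq S}P_U\Big(\eta_y\sum_{A:\,A\cap S=U}\pi_A\Big)\le\sum_{U\subseteq S}P_U\eta_y .$$
Since $P_U\eta_y(x)=p(y\mid x_U)$, the claim follows. ∎

### C.2 Recovery with a Small Replacement Proportion

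*Proof of Theorem 4.6.* Let $R$ be the set of $s$ features on which $\eta$ depends, and let $N=D\setminus R$. Write $q(z)=q(\cdot\mid z)$. Subtracting $H(Y\mid X)$ from (1) leaves
$$\mathcal E=\mathbb E\,\mathrm{KL}(\eta(X)\|q(Z))+r\tau\,\mathbb E|S|.$$
Every divergence between two values of $\eta$ is at most $1/\gamma$.

*Comparison pairs.* The pair $(R,\eta)$ has $\mathcal E=r\tau s$. Our pair therefore has $\mathcal E\le2r\tau s$. In particular,
$$\mathbb E|S|\le2s,\qquad \mathbb E\,\mathrm{KL}(\eta(X)\|q(Z))\le2rs.$$
For the pair $(S_\tau,\eta)$, two or more features of $R$ are replaced with probability at most $(rs)^2$. Comparing with this pair gives
$$\mathcal E/r\le\mathbb E\sum_{j\in D}\min\{\iota_j(X),\tau\}+rs^2/\gamma+\varepsilon. \tag{12}$$

*The predictor is close to $\eta$.* For every coordinate, selected or not, draw a fresh value and a coin that shows heads with probability $r$. The output $Z$ uses the fresh value at unselected coordinates showing heads.

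Let $Z^0$ equal $X$, except that it uses the fresh value at every coordinate of $N$ showing heads. For $j\in R$, let $Z^j$ be $Z^0$ with coordinate $j$ also refreshed. Both $Z^0$ and $Z^j$ have law $\mu$.

We have $\eta(Z^0)=\eta(X)$ and $\mathbb P(Z\ne Z^0)\le r(s+\mathbb E|S|)\le3rs$. By Pinsker's inequality,
$$v:=\mathbb E_\mu\mathrm{TV}(\eta,q)\le\sqrt{rs}+3rs\le4\sqrt{rs}.$$

*Omitting a feature costs its influence.* Let $A$ be the event that no coordinate of $S\cap N$ shows heads, so that $\mathbb P(A^c)\le2rs$. The event that $j$ is the only coordinate of $R$ showing heads has probability $r(1-r)^{s-1}$, and is independent of $(X,S,\mathbf 1_A,Z^j)$. If it occurs together with $A$ and $j\notin S$, then $Z=Z^j$. Hence
$$\mathbb E\,\mathrm{KL}(\eta(X)\|q(Z))\ge r(1-r)^{s-1}\sum_{j\in R}\mathbb E\big[\mathbf 1_A\mathbf 1_{j\notin S}\,\mathrm{KL}(\eta(X)\|q(Z^j))\big].$$

The inequality $\log t\le t-1$ gives
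$$\mathrm{KL}(\eta(x)\|q(z))\ge\mathrm{KL}(\eta(x)\|\eta(z))-\mathrm{TV}(\eta(z),q(z))/\gamma.$$
So the $j$th expectation in the sum is at least $\mathbb E[\mathbf 1_{j\notin S}\,\iota_j(X)]-(2rs+v)/\gamma$. Now use $(1-r)^{s-1}\ge1-rs$, the bound $\iota_j\le1/\gamma$, and the fact that $\iota_j=0$ on $N$. We obtain
$$\mathcal E/r\ge\mathbb E\sum_{j\in D}\big(\iota_j(X)\mathbf 1_{j\notin S}+\tau\mathbf 1_{j\in S}\big)-7s\sqrt{rs}/\gamma. \tag{13}$$

The $j$th summand in (13) exceeds the one in (12) by $|\iota_j(X)-\tau|$ when $j\in S\,\triangle\,S_\tau(X)$, and equals it otherwise. Since $rs^2\le s\sqrt{rs}$, combining (12) and (13) proves the theorem. ∎
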